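# Threshold Analysis of Asynchronous Parallel Block Coordinate Descent for Composite Function Minimization

Claude

*Autonomous unpublished manuscript*

[**Abstract**] The synchronous algorithm PSUM of Dai and Weng minimizes a convex composite function of $K$ blocks when its proximal weight satisfies $c>\frac12\sqrt K\,G$, where $G$ measures how strongly the block surrogates depend on the current point. We determine how far this result extends without synchronization. Our model has shared memory, consistent reads, at most one pending update per block, and worst-case essentially cyclic schedules.

If delays are at most $\tau$, then $c>\frac12\sqrt{\tau+1}\,G$ gives an $O(1/k)$ rate on problems with bounded level sets. With $p\ge2$ processors and $p=o(\tau)$, the exact threshold is $(\frac14+o(1))\sqrt\tau\,G$. The square root also governs plain coordinate gradient descent. For each step size above a constant times $(\log\tau)^{3/2}/(L\sqrt\tau)$, two processors can cycle forever on an $L$-smooth convex function of $O(\log\tau)$ variables, although the average delay is below one.

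[**Key Words**] Block Coordinate Descent; Asynchronous Parallel Computation; Lower Bounds; Convex Interpolation

## 1 Introduction

We study the problem

$$\min\ f(x)=g(x_1,\dots,x_K)+\sum_{i=1}^K h_i(x_i)\quad\text{subject to } x_i\in X_i. \tag{1.1}$$

Here $g$ is convex and continuously differentiable, each $h_i$ is closed, proper and convex, and each $X_i\subset\mathbb R^{n_i}$ is closed and convex. We write $X=X_1\times\dots\times X_K$ and denote the optimal value by $f^*$.

The PSUM algorithm of Dai and Weng [4] updates all blocks at once. Block $i$ minimizes an upper approximation of $g$, plus $h_i$, plus a proximal term with weight $c$. A larger weight means shorter steps, so one wants the smallest weight that is safe.

### 1.1 Related Work

For synchronous methods, Deori et al. [6] proved convergence of the regularized Jacobi iteration with a weight of order $\sqrt K$. Dai and Weng [4] combined that iteration with the surrogates of Hong et al. [8] and obtained an $O(1/k)$ rate.

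For asynchronous methods with arbitrary block orders, the standard analyses use step sizes of order $1/\tau$ or smaller, where $\tau$ bounds the delay [1, 16]. Davis [5] obtains order $1/\sqrt{\rho\tau}$ when no block is updated more than $\rho$ times in a delay window. This is again $1/\tau$ in the worst case. These analyses allow more general reads than we do. Randomly chosen coordinates are treated by Liu and Wright [12], and Cheung, Cole and Tao [3] give a lower bound for that setting using many processors.

Under total asynchrony, convergence is tied to diagonal dominance conditions [1, 2, 18]. In that model a processor may make many updates against one outdated copy of the other blocks. This cannot happen when every update starts from a fresh read of shared memory.

With fresh reads and $p$ processors, the average delay is below $p$. For asynchronous stochastic gradient descent, which updates all coordinates together, Koloskova, Stich and Jaggi [9] show that a constant step of order $1/(L\sqrt{p\tau})$ suffices. Delay-adaptive steps remove the dependence on $\tau$ [9, 14]. We know of no earlier lower bound of square-root order for convex block coordinate descent with fresh reads and a bounded number of processors.

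### 1.2 Motivation

The closing discussion of [4] raises two points. Weights somewhat below $\bar c=\frac12\sqrt K\,G$ work well in experiments, and the authors ask whether synchronization can be abandoned altogether.

One might hope that $\bar c$, or some other function of $K$ and $G$, remains safe without synchronization. With two processors, each read misses at most one pending update, and convexity limits the harm that one stale update can do. We show that this hope fails, and we find the weight that is needed instead.

### 1.3 Contributions

All results concern the model of Section 2, with the block order and the timing chosen in the worst case.

1. We prove an $O(1/k)$ rate for $c>\frac12\sqrt{\tau+1}\,G$, for any numbers of blocks and processors. For $p=o(\tau)$ the constant improves to $\frac14+o(1)$ (Theorem 3.1).
2. We show that $\frac14$ is optimal, already for two processors and strongly convex quadratics (Theorem 3.2). Without a delay bound, no weight is safe even for three scalar blocks.
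3. For coordinate gradient descent on $L$-smooth convex functions, we show that the largest safe step is $1/(L\sqrt\tau)$ up to a factor $O(\log^{3/2}\tau)$. A step that is safe for all delays must be exponentially small in the dimension (Theorem 4.1 and Corollary 4.1).

### 1.4 Outline

Section 2 defines the algorithm. Section 3 locates its threshold. Section 4 treats coordinate gradient descent, and Section 5 discusses the scope of the results.

## 2 The Asynchronous PSUM Algorithm

### 2.1 Preliminaries

An update reads the whole memory at one instant and writes one block later. In between it is *pending*. We number the updates $0,1,2,\dots$ in the order of their reads.

Update $l$ concerns block $i_l$. Its *delay* $\tau_l$ is the number of other reads that occur while it is pending. The updates pending at read $k$ are therefore

$$J_k=\{l<k:\ k\le l+\tau_l\}.$$

With $p$ processors, counting writes instead of reads changes each delay by at most $p-1$.

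A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We use the following theorem of Taylor, Hendrickx and Glineur [17].

**Interpolation Theorem.** Suppose that finitely many triples $(y^k,v^k,F_k)\in\mathbb R^K\times\mathbb R^K\times\mathbb R$ satisfy

$$F_l-F_k-\langle v^k,y^l-y^k\rangle\ge\frac1{2L}\|v^l-v^k\|^2\quad\text{for all }k,l.$$

Then some $L$-smooth convex function $g$ has $g(y^k)=F_k$ and $\nabla g(y^k)=v^k$ for all $k$.

### 2.2 Main Assumptions

The first two assumptions follow [4]. The starting point $x^0\in X$ has $f(x^0)<\infty$.

**Assumption A.** The minimum is attained, and the set $\{x\in X:f(x)\le f(x^0)\}$ lies within distance $R$ of a minimizer.

**Assumption B.** The surrogates $u_i(\cdot\,;x)$ are differentiable. For all $x,y\in X$ and $z\in X_i$:

1. $u_i(x_i;x)=g(x)$;
2. $u_i(z;x)\ge g(z,x_{-i})$, where $x_{-i}$ denotes the other blocks;
3. $\nabla u_i(x_i;x)=\nabla_i g(x)$;
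4. $\|\nabla u_i(z;x)-\nabla u_i(z;y)\|\le G\|x-y\|$.

**Assumption S.** For all $k$:

1. $\tau_k\le\tau$ and $|J_k|\le p-1$;
2. $i_l\ne i_k$ for every $l\in J_k$;
3. every block occurs among $i_k,\dots,i_{k+B-1}$.

Condition S.2 says that a block has at most one pending update. It holds if blocks are locked, or if each block belongs to one processor.

### 2.3 The APSUM Algorithm

**Algorithm 1** APSUM for Problem (1.1)

1. Store $x^0$ in shared memory.
2. **On each processor, without waiting for the others, repeat:**
   - Take a block $i$ with no pending update, and read the memory into $\hat x$.
   - Compute $z\in\arg\min_{z\in X_i}\ u_i(z;\hat x)+h_i(z)+c\|z-\hat x_i\|^2$.
   - Write $z$ to block $i$.

Let $d^k$ be the change made by update $k$, padded with zeros in the other blocks. Following the perturbed iterate technique [11, 13], set $x^{k+1}=x^k+d^k$. Update $k$ then reads

$$\hat x^k=x^k-\sum_{l\in J_k}d^l .$$

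Both $x^k$ and $\hat x^k$ lie in $X$, and they agree in block $i_k$. PSUM is the schedule in which all $K$ reads of a round precede its $K$ writes, so it has $\tau=K-1$.

Define the *threshold* $c^*(p,\tau)$ as the supremum of $c/G$ over all runs that satisfy Assumptions A, B and S, for any $K$ and $B$, but have $f(x^k)\not\to f^*$.

Multiplying $f$, the $u_i$ and $c$ by a number in $(0,1)$ preserves the iterates and the assumptions. Hence a counterexample for one weight gives a counterexample for every smaller positive weight.

## 3 Convergence Analysis for APSUM

### 3.1 Convergence Above the Threshold

Put $a_k=\|d^k\|$, $b_k=\|x^{k+1}-\hat x^k\|$ and $\Delta_k=f(x^k)-f^*$, with $a_k=0$ for $k<0$. Define

$$\beta=\min\Big\{\sqrt{\tau+1},\ \ \tfrac12\sqrt{\tau+1}+\tfrac32\big(p(\tau+1)\big)^{1/4}\Big\},\qquad \gamma=2c-\beta G .$$

**Proposition 3.1.** Under Assumptions B and S,

$$\Delta_{k+1}\le\Delta_k-2c\,a_k^2+G\,a_kb_k,\qquad b_k^2=\sum_{l\in J_k\cup\{k\}}a_l^2 . \tag{3.1}$$

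*Proof.* Let $i=i_k$ and $z=x_i^{k+1}$. By optimality of $z$,

$$\xi^k=-\nabla u_i(z;\hat x^k)-2c\,d_i^k \tag{3.2}$$

is a subgradient at $z$ of $h_i$ plus the indicator of $X_i$. Convexity and B.3 give

$$\Delta_{k+1}-\Delta_k\le\langle\nabla u_i(z;x^{k+1})+\xi^k,\ d_i^k\rangle .$$

The inequality in (3.1) now follows from B.4.

If $l<l'$ both lie in $J_k\cup\{k\}$, then $l\in J_{l'}$, so $i_l\ne i_{l'}$. Thus $x^{k+1}-\hat x^k$ is a sum of orthogonal vectors, which gives the identity. □

**Proposition 3.2.** Under Assumption S, for $0\le n\le n'$,

$$\sum_{k=n}^{n'-1}a_kb_k\le\beta\sum_{k=n-\tau}^{n'-1}a_k^2 . \tag{3.3}$$

*Proof.* Normalize the sum on the right to $1$, and put $m=\tau+1$. Below, sums over $k$ run over $n\le k<n'$.

The term $a_l^2$ occurs in $b_k^2$ exactly when $k\in I_l=\{l,\dots,l+\tau_l\}$. Hence $\sum b_k^2\le m$, and the Cauchy–Schwarz inequality gives the first bound in $\beta$.

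For the second bound, let $q=\sqrt{2pm}$. Call $l$ *long* if $|I_l|>q$, and *short* otherwise. For fixed $l$, the intervals $I_k$ with $k\in I_l$ lie in a set of fewer than $2m$ integers. By S.1 they cover each integer at most $p$ times. So $I_l$ contains at most $2pm/q=q$ long indices.

Let $P^2$ and $Q^2$ be the short and long parts of the normalized sum, so that $P^2+Q^2=1$. Then

$$\sum_k b_k^2\le qP^2+mQ^2,\qquad \sum_{k\text{ long}}b_k^2\le q .$$

Applying Cauchy–Schwarz separately to short and long $k$ gives

$$\sum_k a_kb_k\le P(\sqrt q\,P+\sqrt m\,Q)+\sqrt q\,Q\le\tfrac12\sqrt m+\tfrac54\sqrt q .$$

Finally, $\frac54\cdot2^{1/4}<\frac32$. □

**Lemma 3.1** (Sufficient Descent)**.** Suppose Assumptions B and S hold, $f^*$ is finite, and $\gamma>0$. Define

$$V_n=\sup_{n'\ge n}\Big\{\Delta_{n'}+\gamma\sum_{k=n}^{n'-1}a_k^2\Big\}.$$

Then

$$V_{n+1}\le V_n-\gamma a_n^2,\qquad \Delta_n\le V_n\le\Delta_n+\beta G\sum_{k=n-\tau}^{n-1}a_k^2 .$$

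In particular, $V_0=\Delta_0$.

*Proof.* The first two inequalities follow from the definition. For the last, sum (3.1) from $n$ to $n'-1$ and apply (3.3). □

**Lemma 3.2** (Cost-to-Go Estimate)**.** Suppose Assumptions A, B and S hold and $\gamma>0$. Let $M=B+\tau$ and $W_n=\sum_{k=n-M}^{n-1}a_k^2$. For $n\ge M$,

$$\Delta_n\le\theta\sqrt{W_n},\qquad\text{where }\theta=(G\sqrt{KM}+2c)R .$$

*Proof.* Let $k\ge n-B$ be the last update of block $i$ before $n$. The vector $x^n-\hat x^k$ is a sum of distinct steps with indices in $[n-M,n-1]$, so its norm is at most $\sqrt{MW_n}$. By (3.2), B.3 and B.4,

$$\|\nabla_ig(x^n)+\xi^k\|\le G\sqrt{MW_n}+2c\,a_k .$$

These $K$ vectors form a subgradient of the constrained objective at $x^n$, of norm at most $(G\sqrt{KM}+2c)\sqrt{W_n}$. Lemma 3.1 gives $\Delta_n\le\Delta_0$, so $x^n$ is within distance $R$ of a minimizer. The subgradient inequality completes the proof. □

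**Theorem 3.1.** Suppose Assumptions A, B and S hold and $c>\frac12\beta G$. Put $\Theta=\theta+\beta G\sqrt{\Delta_0/\gamma}$. Then

$$f(x^k)-f^*\le\frac{\Delta_0+\Theta^2/\gamma}{\lfloor k/M\rfloor}\quad\text{for }k\ge M,$$

and $\|\hat x^k-x^k\|\to0$.

*Proof.* For $n\ge M$, Lemma 3.1 gives $\gamma W_n\le V_{n-M}-V_n\le\Delta_0$. Together with Lemma 3.2, it also gives

$$V_n\le\theta\sqrt{W_n}+\beta GW_n\le\Theta\sqrt{W_n}.$$

Hence $V_{n-M}\ge V_n+\sigma V_n^2$ with $\sigma=\gamma/\Theta^2$. As long as $V_n>0$,

$$\frac1{V_n}-\frac1{V_{n-M}}\ge\frac{\sigma}{1+\sigma V_n}\ge\frac1{\Delta_0+1/\sigma}.$$

Sum this over $n=M,2M,\dots$, and use $\Delta_k\le V_k$ and the monotonicity of $V_k$. The last claim follows from $\sum a_k^2\le\Delta_0/\gamma$. □

For PSUM, the condition $c>\frac12\sqrt{\tau+1}\,G$ is exactly $c>\bar c$.

### 3.2 Divergence Below the Threshold

Many projections can turn a vector while barely shortening it. This classical device also underlies the examples in [10].

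**Proposition 3.3.** Let $y,y'\in\mathbb R^2$ satisfy $0<\|y'\|<\|y\|$. Some finite product of orthogonal projections onto lines, involving at least two distinct lines, maps $y$ to $y'$.

*Proof.* Let $\varphi$ be the angle from $y$ to $y'$. Projecting through $m$ equal angles reaches the direction of $y'$ and multiplies the length by $\cos^m(\varphi/m)$, which tends to $1$. Choose $m$ so that the result is longer than $y'$. Projecting onto a suitable second line and back then multiplies it by any prescribed number in $(0,1)$. □

**Theorem 3.2.** For every $\kappa\in(0,\frac14)$ there are $K$ and $\tau_0$ with the following property. If $\tau\ge\tau_0$ and $0<c\le\kappa\sqrt\tau\,G$, then APSUM has an unbounded run in which:

- $f=g$ is a positive definite quadratic on $\mathbb R^K$, with scalar blocks;
- the surrogates $u_i(z;x)=g(z,x_{-i})$ satisfy Assumption B;
- the schedule is periodic and satisfies Assumption S with $p=2$.

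*Proof.* By scaling, take $G=1$ and $c=\kappa\sqrt\tau$. We first build an expanding map of $\mathbb R^3$ and then realize it by coordinate updates.

*Step 1: constants.* Since $32\kappa^2<2$, we can fix $\omega\in(0,1)$ so small that

$$T=\frac{(1-\omega)^4}{2\kappa^2\omega}\qquad\text{satisfies}\qquad\frac{16}T<2\omega-\omega^2 .$$

Fix $n$ so large that, with $\mu=1-e^{-T/n}$,

$$2\delta:=2\omega-\omega^2-\frac{16}{n\mu}>0 .$$

Fix $\lambda\in(1,1+\omega]$ with $10(\lambda^2-1)<\delta$. Put $s=2(1+\lambda-\omega)/(n\mu)$, so that $s\le4/(n\mu)<1$.

*Step 2: an expanding map.* Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. A *turn* is a map $I-aa^T$ with $a$ a unit vector orthogonal to $e_0$. It fixes $r_0$ and projects the planar part $(r_1,r_2)$ onto a line. Also let

$$Q=I-\tfrac\mu2(e_0+e_1)(e_0+e_1)^T .$$

Start from $r^\circ=(1,0,3)$ and repeat the following $n$ times.

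1. Apply turns that make $r_0+r_1=s$ and lower $\|r\|^2$ by exactly $\delta/n$.
2. Apply $Q$. This lowers $r_0$ by $\mu s/2$ and lowers $\|r\|^2$ by at most $\mu s^2$.

During this process $r_0$ decreases from $1$ to $\omega-\lambda\ge-1$. The total loss in $\|r\|^2$ is at most

$$\delta+n\mu s^2\le\delta+\frac{16}{n\mu}<1 .$$

So the planar part always has squared norm above $8$, while the required value $r_1=s-r_0$ has absolute value at most $2$. Proposition 3.3 therefore supplies the turns. Let $\Pi$ be the product of all the maps used so far.

Now subtract $\omega e_0$. This makes $r_0=-\lambda$ and raises $\|r\|^2$ by $2\lambda\omega-\omega^2\ge2\omega-\omega^2$. Hence $\|r\|^2\ge10+\delta>10\lambda^2$, and the planar part has norm greater than $3\lambda$. A further product $\Pi'$ of turns brings $r$ to $-\lambda r^\circ$. Thus

$$E=\Pi'(\Pi-\omega e_0e_0^T)$$

has the eigenvalue $-\lambda<-1$. Nothing so far depends on $\tau$.

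*Step 3: the objective.* Let $a_2,\dots,a_{K-1}$ be the unit vectors of all the turns used. Let $U$ be the matrix with columns

$$w_0=\sqrt{\frac{2c\omega}{1-\omega}}\;e_0,\qquad w_1=\frac{1-\omega}{\|w_0\|}(e_0+e_1),\qquad w_j=\frac{a_j}{\sqrt K}\quad(j\ge2).$$

It has rank $3$. Take $g(x)=\frac12\|Ux\|^2$.

For block $i$, the best constant in B.4 is $G_i=\big(\sum_{j\ne i}\langle w_i,w_j\rangle^2\big)^{1/2}$. We have

$$G_0=1-\omega,\qquad G_1^2\le(1-\omega)^2+\|w_1\|^2,\qquad G_j^2\le\frac{1+\|w_1\|^2}K\quad(j\ge2).$$

Since $\|w_1\|\to0$ as $\tau\to\infty$, all of these are at most $1$ for large $\tau$.

*Step 4: the schedule.* Write $r=Ux$. An update of block $i$ computed from $\hat r$ adds

$$-\frac{\langle w_i,\hat r\rangle}{\|w_i\|^2+2c}\,w_i$$

to $r$. For $i=0$ this equals $-\omega\hat r_0e_0$.

A sequence of $m$ undelayed updates of block $i$ multiplies the component of $r$ along $w_i$ by $(1+\|w_i\|^2/(2c))^{-m}$. Moreover, $\|w_1\|^2/(2c)=T/((1-\omega)\tau)$. So, as $\tau\to\infty$:

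- the map given by $\lfloor(1-\omega)\tau/n\rfloor$ updates of block $1$ tends to $Q$;
- the map given by $\lceil\tau^{3/4}\rceil$ updates of block $j\ge2$ tends to $I-a_ja_j^T$.

One period runs as follows. The first processor reads for block $0$. The second carries out $\Pi$ by these repeated updates. The first processor writes, and the second then carries out $\Pi'$. The only nonzero delay is at most $(1-\omega)\tau+K\lceil\tau^{3/4}\rceil$, which is at most $\tau$ for large $\tau$.

The period map $E_\tau$ on $r$ tends to $E$, so its spectral radius exceeds $1$ for large $\tau$. The period map $\mathcal E_\tau$ on $x$ satisfies $U\mathcal E_\tau=E_\tau U$. Since $U$ is onto, $\mathcal E_\tau$ also has spectral radius above $1$.

Finally, add $\frac\zeta2\|x\|^2$ to $g$. This leaves every $G_i$ unchanged, and for small $\zeta>0$ the spectral radius stays above $1$. Some starting point therefore has an unbounded orbit. □

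Theorems 3.1 and 3.2 give the following.

**Corollary 3.1.** As $\tau\to\infty$, uniformly in $p\ge2$,

$$\big(\tfrac14-o(1)\big)\sqrt\tau\le c^*(p,\tau)\le\tfrac12\sqrt{\tau+1}.$$

If also $p=o(\tau)$, then $c^*(p,\tau)=(\frac14+o(1))\sqrt\tau$.

**Remark.** Three scalar blocks already force the order $\sqrt\tau$. Take unit vectors $z_0,z_1,z_2\in\mathbb R^2$ at mutual angles $120^\circ$. The matrix

$$z_2z_2^Tz_1z_1^T-z_0z_0^T$$

has trace $-\frac34$ and determinant $-\frac38$, so it has the eigenvalue $-(3+\sqrt{33})/8<-1$.

For $c\ge G$ and $\eta\ge1$, use the columns $w_0=\sqrt{2c\eta}\,z_0$ and $w_j=Gz_j^\perp/(2\sqrt{c\eta})$ for $j=1,2$, where $z_j^\perp$ is a unit normal to $z_j$. Then B.4 holds. While block $0$ is pending, update block $1$ and then block $2$, each $\lceil\eta^2c^2/G^2\rceil$ times.

As $\eta\to\infty$, the period map tends to the displayed matrix, uniformly in $c\ge G$. So an absolute constant $\eta$ gives divergence with delay $O(c^2/G^2)$. As above, the quadratic can be made positive definite.

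## 4 Application

The examples above have one diagonal Hessian entry of order $c$. Assumption B permits this, so one may ask whether a bound on the whole Hessian removes the difficulty.

Let $f=g$ be convex and $L$-smooth on $\mathbb R^K$, with scalar blocks. Take the quadratic surrogate used in [4] for logistic regression:

$$u_i(z;x)=g(x)+\nabla_ig(x)(z-x_i)+\tfrac L2(z-x_i)^2 .$$

The map $x\mapsto\nabla g(x)-Lx$ is $L$-Lipschitz, so Assumption B holds with $G=L$. APSUM becomes asynchronous coordinate gradient descent,

$$x_i\leftarrow x_i-\alpha\nabla_ig(\hat x), \tag{4.1}$$

with $\alpha=1/(L+2c)$.

### 4.1 A Periodic Orbit

We prescribe an orbit and its gradients, and then obtain $g$ by interpolation, as in [7].

The fast coordinates travel along the edges of boxes, much as in Powell's nonconvex example [15]. A coordinate has a small partial derivative while it moves and a large one while it rests. Such motion dissipates little, and the stale updates repay the loss. Each box will supply the interpolation inequalities for time lags near its own period, so we use one box for each dyadic scale.

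Fix $\alpha>0$ and an integer $S\ge1$. Put

$$H=2^S,\qquad H_s=2^sH\quad(0\le s<S),\qquad N=8H_{S-1}=4H^2 .$$

There are $8S$ *fast* coordinates $(s,r)$, with *level* $0\le s<S$ and $0\le r<8$. There is one *slow* coordinate, denoted $*$. Time is divided into *ticks* $t\in\mathbb Z$.

**Gradients.** On $[0,8]$ define

$$\psi(z)=\min\{z-2,\ 2\},\qquad\chi(z)=\min\{\max(z-1,0),\ 8-z\}.$$

Extend them by $\psi(z+8)=-\psi(z)$ and $\chi(z+8)=-\chi(z)$. Both are $1$-Lipschitz, and $|\psi|\le2$.

The *phase* of coordinate $(s,r)$ in tick $t$ is $z=t/H_s-r$, taken modulo $16$. Its prescribed partial derivative is

$$v_{s,r}(t)=\psi(z)+2^{s+10}\chi(z). \tag{4.2}$$

For a constant $A>0$ fixed below, let $v_*(t)=-A$ on $[0,N/2]$, and let it rise linearly to $A$ at $t=N$. Extend it by $v_*(t+N)=-v_*(t)$.

**Schedule.** Tick $t$ has two stages.

1. If $N$ divides $t$, the first processor writes its pending update of the slow coordinate and reads again. The step written is $-\alpha v_*(t-N)=\alpha v_*(t)$.
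2. For $s=S-1,\dots,0$ in turn, the second processor updates the unique level-$s$ coordinate with phase in $[0,1)\cup[8,9)$. The step is $-\alpha v_{s,r}(t)$, with no delay.

A fast coordinate rises at phases $[0,1)$ and rests at its maximum at phases $[1,8)$. It then falls by the same amount at phases $[8,9)$ and rests at its minimum at phases $[9,16)$. Each fast step has length between $\alpha$ and $2\alpha$. Hence the maximum exceeds the minimum by at least $\alpha H_s$.

Let $y^j$, $j\in\mathbb Z$, be the successive memory states. Let $t_j$ be the tick of the write from $y^j$ to $y^{j+1}$, and put $v^j=v(t_j)$. Thus $t_{j+1}=t_j+1$ for level-$0$ writes, and $t_{j+1}=t_j$ for all other writes. The states and gradients repeat after $2N$ ticks.

**Function values.** Put $\bar v^j=\frac12(v^j+v^{j+1})$. Define $F_0=0$ and

$$F_{j+1}-F_j=\langle\bar v^j,\ y^{j+1}-y^j\rangle .$$

Each fast write lowers $F$ by an amount in $[\alpha,4\alpha]$ that does not depend on $A$. Each slow write raises $F$ by $\alpha A^2$. A period contains $2NS$ fast writes and two slow ones. Choose $A$ so that these changes cancel. Then $F$ is periodic and

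$$A^2\le4NS. \tag{4.3}$$

### 4.2 Convex Interpolation of the Orbit

**Lemma 4.1.** If $u=|t_l-t_k|\le N$, then

$$D:=F_l-F_k-\langle v^k,y^l-y^k\rangle\ge\frac{\alpha u^2}{2H},\qquad\|v^l-v^k\|^2\le\frac{2^{24}Su^2}{H^2}.$$

*Proof.* In one tick, each fast derivative changes by at most $1025/H$, and $v_*$ changes by at most $4A/N$. By (4.3), $(4A/N)^2\le16S/H^2$. Since $8\cdot1025^2+16<2^{24}$, the second bound follows.

For the first bound, write

$$D=\pm\sum_j\langle\bar v^j-v^k,\ y^{j+1}-y^j\rangle . \tag{4.4}$$

The sum is over the writes between states $k$ and $l$, and the sign is that of $l-k$. If $u=0$, every term vanishes, so assume $u\ge1$. Split (4.4) as $D=D_*+\sum_sD_s$ according to the coordinate written. We make four estimates.*(a) If $u\le3H_s$, then $D_s\ge0$. If $u\le3H$, then $D_0\ge\alpha u^2/(2H)$.*

Consider a level-$s$ write $j$ in (4.4). By symmetry, assume that it is upward, at a phase in $[0,1)$. The phases of its coordinate at ticks $t_k$, $t_j$ and $t_{j+1}$ all lie in $[-3,4]$. On that interval, (4.2) has slope at least $1$ in $z$.

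Both $t_j$ and $t_{j+1}$ lie between $t_k$ and $t_l$. So the signed term in (4.4) is at least

$$\frac{\alpha}{H_s}\,\Big|\frac{t_j+t_{j+1}}2-t_k\Big| .$$

At level $0$ these absolute values are $\frac12,\frac32,\dots,u-\frac12$, whose sum is $u^2/2$.

*(b) Always $D_s\ge-16\alpha u$.*

Let $z_r$ be the phase of $(s,r)$ at tick $t_k$. The sum $D_s$ involves at most $u+1\le2u$ steps, each of length at most $2\alpha$. In the coordinate being written, $|\bar v^j|\le2$. Separating the two parts of (4.2) in $v^k$ therefore gives

$$D_s\ge2^{s+10}\sum_{r=0}^7\chi(z_r)\,(y^k_{s,r}-y^l_{s,r})-16\alpha u . \tag{4.5}$$

If $\chi(z_r)>0$, the coordinate is at its maximum in state $k$. If $\chi(z_r)<0$, it is at its minimum. So every summand in (4.5) is nonnegative.

*(c) If $3H_s<u\le8H_s$, then $D_s\ge16\alpha u^2/H-16\alpha u$.*

The eight phases are spaced by $1$, and a shift by $8$ reverses all signs. We choose a coordinate up to this symmetry.

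- If $l>k$, choose $z_r\in[-2,-1)$. At tick $t_l$ its phase lies in $(1,7)$.
- If $l<k$, choose $z_r\in[2,3)$. At tick $t_l$ its phase lies in $[-6,0)$.

In both cases $|\chi(z_r)|\ge1$, and the coordinate sits at opposite extremes in states $k$ and $l$. Its contribution to (4.5) is at least

$$2^{s+10}\alpha H_s=\frac{2^{10}\alpha H_s^2}H\ge\frac{16\alpha u^2}H .$$

*(d) If $u\le N/2$, then $D_*\ge0$. Always $D_*\ge-8\alpha u^2/H$.*

By symmetry, consider a slow step $+\alpha A$, written at a tick where $v_*=A$. Its term in (4.4) is $\pm\alpha A(A-v_*(t_k))$. This is nonnegative if $l>k$. It is zero if $l<k$ and $u\le N/2$, because $v_*$ stays constant for $N/2$ ticks after the write.

If $u>N/2$, at most two slow writes occur. Using (4.3), $N=4H^2$ and $2S\le H$, we get

$$D_*\ge-4\alpha A^2\ge-16\alpha NS\ge-\frac{16\alpha Su^2}{H^2}\ge-\frac{8\alpha u^2}H .$$

We now combine the estimates. If $u\le3H$, then $u\le N/2$, and (a) and (d) prove the lemma.

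Otherwise, let $n\ge1$ be the number of levels with $3H_s<u$. Then

$$n\le2^{n-1}=\frac{H_{n-1}}H<\frac u{3H}.$$

Level $n-1$ satisfies the hypothesis of (c): either $u\le3H_n=6H_{n-1}$, or it is the top level and $u\le N=8H_{S-1}$. Use (b) below this level, (c) at it, and (a) above it. Together with (d), this gives

$$D\ge\frac{16\alpha u^2}H-16\alpha un-\frac{8\alpha u^2}H\ge\Big(16-\frac{16}3-8\Big)\frac{\alpha u^2}H\ge\frac{\alpha u^2}{2H}.\qquad\square$$

**Theorem 4.1.** Let $S\ge1$ and $\alpha L\ge2^{25}S\,2^{-S}$. There are a coercive $L$-smooth convex function $g$ on $\mathbb R^{8S+1}$, a starting point, and a periodic schedule such that:

- Assumption S holds with $p=2$ and $\tau=S\,4^{S+1}$, and the average delay is below $1$;
- the iteration (4.1) is periodic;
- every memory state $y$ satisfies $g(y)-\min g\ge1/(2L)$.

*Proof.* By periodicity, any two states of the orbit have representatives with $|t_l-t_k|\le N$. Lemma 4.1 and the hypothesis on $\alpha$ give $D\ge\|v^l-v^k\|^2/L$. The Interpolation Theorem then provides an $(L/2)$-smooth convex function with gradient $v^j$ at every $y^j$.

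Add $\frac L4\operatorname{dist}(\cdot,C)^2$, where $C$ is a ball containing the orbit. The resulting function $g$ is convex, coercive and $L$-smooth, and it has the same gradients on the orbit.

Start just after the slow write of tick $0$. Each prescribed step equals $-\alpha$ times the partial derivative at the state that was read. Hence (4.1) follows the orbit.

Each slow update has delay $NS=S4^{S+1}$. The $NS$ fast updates made while it is pending have delay $0$, so the average delay is $NS/(NS+1)$.

Finally, in every tick some fast derivative has absolute value at least $1$. Thus $g(y^j)-\min g\ge\|v^j\|^2/(2L)\ge1/(2L)$. □

**Corollary 4.1.** Consider (4.1) on coercive $L$-smooth convex functions under Assumption S, with any $p\ge2$.

1. If $0<\alpha L<1/(1+\sqrt{\tau+1})$, then $g(x^k)\to\min g$ in every run.
2. If $\tau\ge16$ and $\alpha L\ge2^{28}(\log_2\tau)^{3/2}/\sqrt\tau$, then some run in dimension $O(\log\tau)$ cycles away from the minimizers.
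3. In dimension $K=8S+1$, a step size that converges for every function and every delay bound must satisfy $\alpha L<2^{25}S\,2^{-S}$.

*Proof.* Part 1 is Theorem 3.1 with $G=L$, and part 3 is Theorem 4.1.

For part 2, take the largest $S$ with $S4^{S+1}\le\tau$. Then $S\le\log_2\tau$ and $\tau<32S\,4^S$. So $2^{25}S2^{-S}\le2^{28}S^{3/2}/\sqrt\tau$, and Theorem 4.1 applies. □

## 5 Discussions and Conclusions

**Who chooses the schedule?** In our examples the adversary controls the block order as well as the timing. Equivalently, each block has its own processor, and the adversary only decides when processors read and write. The lower bounds do not cover independently sampled blocks, or weights that adapt to observed delays.

**Consistent reads.** The lower bounds carry over to every model that includes our schedules, such as models with inconsistent reads or without locks. Theorem 3.1 needs the missed updates to lie in distinct blocks, and we do not claim it for those larger models.

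**Remaining gaps.** When $p$ is comparable to $\tau$, Corollary 3.1 places the constant only between $\frac14$ and $\frac12$. In the smooth case a factor of order $\log^{3/2}\tau$ remains. The numerical constants of Section 4 are large and have not been optimized, so those results are asymptotic.

**Conclusions.** The factor $\sqrt K$ in the analysis of PSUM reflects the delay of a synchronous round. In our model synchronization can be removed, provided the weight grows like the square root of the largest delay. This growth is necessary even with convexity, fresh reads and only two processors. A Lipschitz gradient can reduce it by at most a polylogarithmic factor.
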